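\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\intC}{\operatorname{int}C}

\begin{document}

\title[A short proof of contractibility]{A short proof of the contractibility of the solution sets for set optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.} Chen and Han used nonlinear scalarizing functions to prove that the $l$-minimal and weak $l$-minimal solution sets of a cone-continuous, strictly quasi cone-convexlike set optimization problem with a compact starshaped feasible set are contractible. We give a short proof directly from the definitions. The contraction is obtained by shrinking the objective values to a point, which shows that the feasible set need not be starshaped. The same argument proves the theorem for the upper set less relation. We also supply a contraction of the $p$-minimal solution set and apply the main result to vector optimization problems.\par}

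\section{Introduction}

The topology of solution sets is a classical subject in vector optimization. Connectedness is the property studied most often. Contractibility is stronger, as it asks that all solutions can be moved to a single one simultaneously and continuously. Peleg \cite{Peleg} proved it for the efficient point set of a closed convex subset of a Euclidean space, and Luc \cite{Luc85,Luc} treated general ordering cones and quasiconvex problems.

For set optimization problems, Han, Wang and Huang \cite{HWH} obtained arcwise connectedness of the solution sets for the lower set less relation. Han \cite{Han20} obtained connectedness of the weak $p$-minimal solution set, and Jim\'enez \cite{Jim} studied connectedness for the lower and upper relations by means of the oriented distance. Contractibility was established by Chen and Han. Their main theorem \cite[Theorem 3.1]{CH} concerns a compact starshaped feasible set $K$ and a $C$-continuous, strictly quasi $l$-$C$-convexlike objective $F$ with nonempty $C$-compact values. It states that the $l$-minimal and weak $l$-minimal solution sets are contractible.

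The proof in \cite{CH}, the only one known to us, rests on the theory of the nonlinear scalarizing function of Hern\'andez and Rodr\'{\i}guez-Mar\'{\i}n \cite{HRM}. It uses five results of \cite{HRM} on the attainment, monotonicity and sign of this function, a continuity theorem of Han \cite{Han19}, and a lemma transferring convexlikeness to the function. It also needs the existence of minimal points of $C$-compact sets and a separate proof that the two solution sets agree. For the upper relation, a parallel theory is developed for a second function.

The purpose of this paper is to prove the theorem without these tools. We slide the set $\lambda F(y)$ down along an interior direction of the cone for as long as it is dominated by some value $F(x)$. In the last position $x$ is unique, by a one-line use of convexlikeness. It depends continuously on $(y,\lambda)$, because a continuous bijection between compact metric spaces is a homeomorphism. Letting $\lambda$ decrease from $1$ to $0$ gives the contraction, and the equality of the two solution sets comes out of the same construction. No segment in $K$ is used, so starshapedness can be dropped. Remark \ref{credit} describes what this argument owes to earlier work.

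Section 2 contains the definitions and one topological lemma. The main theorem is proved in Section 3, and its counterpart for the upper relation in Section 4. Section 5, which the other sections do not use, deals with $p$-minimal solutions. Section 6 specializes the main theorem to vector optimization problems.

\section{Preliminaries}

Let $K$ be a nonempty compact subset of a normed space $X$, and let $Y\ne\{0\}$ be a Banach space. (If $Y=\{0\}$, every solution set equals $K$ and the theorem of Chen and Han is trivial.) Let $C\subseteq Y$ be a closed convex pointed cone with nonempty interior, and fix $e\in\intC$. Then $0\notin\intC$, $C+\intC=\intC$, and the sets $-ne+\intC$, $n\in\mathbb N$, increase to $Y$.

A set $A\subseteq Y$ is \emph{$C$-convex} if $A+C$ is convex. It is \emph{$C$-compact} if every cover of $A$ by sets $U+C$ with $U$ open has a finite subcover. For nonempty $A,B\subseteq Y$, put
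\begin{align*}
A\le^l B&\iff B\subseteq A+C, & A\ll^l B&\iff B\subseteq A+\intC,\\
A\le^u B&\iff A\subseteq B-C, & A\ll^u B&\iff A\subseteq B-\intC.
\end{align*}
For $s=l,u$, the following immediate rules are used without comment. The relation $\le^s$ is reflexive, transitive and preserved under multiplication by $\lambda\ge0$. Both relations are preserved under translation, and $\ll^s$ implies $\le^s$. Each of $A\le^sB\ll^sD$ and $A\ll^sB\le^sD$ implies $A\ll^sD$. Finally, $A\ll^sA+\varepsilon e$ for $\varepsilon>0$.

Given $F:K\to2^Y$ with nonempty values, we study the problem
\begin{center}(SOP)\quad $\min F(x)$\quad subject to\quad $x\in K$.\end{center}
The next three definitions are as in \cite{CH}.

\begin{definition}\label{sol}
A point $y\in K$ is an \emph{$s$-minimal solution} if, for all $z\in K$, $F(z)\le^sF(y)$ implies $F(y)\le^sF(z)$. It is a \emph{weak $s$-minimal solution} if the same holds with $\ll^s$ in both places. These solutions form the sets $E_s(F,K)$ and $W_s(F,K)$, respectively.
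\end{definition}

\begin{definition}\label{cvx}
The mapping $F$ is \emph{strictly quasi $s$-$C$-convexlike} on $K$ if, whenever $x_1,x_2\in K$ are distinct, some $x_3\in K$ and $\theta\in[0,1]$ satisfy
\begin{equation}\label{eq:cvx}
F(x_3)\ll^s\theta F(x_1)+(1-\theta)F(x_2).
\end{equation}
\end{definition}

\begin{definition}
The mapping $F$ is
\begin{itemize}
\item[(i)] \emph{$C$-u.s.c.} on $K$ if, for $y\in K$ and $V$ open with $F(y)\subseteq V$, we have $F(y')\subseteq V+C$ for all $y'\in K$ near $y$;
\item[(ii)] \emph{$C$-l.s.c.} on $K$ if, for $y\in K$ and $V$ open with $F(y)\cap V\ne\emptyset$, we have $F(y')\cap(V-C)\ne\emptyset$ for all $y'\in K$ near $y$;
\item[(iii)] \emph{$C$-continuous} on $K$ if both (i) and (ii) hold.
\end{itemize}
\end{definition}

A nonempty set $S$ is \emph{contractible} if there is a continuous $H:S\times[0,1]\to S$ such that $H(\cdot,1)$ is the identity and $H(\cdot,0)$ is constant.

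For $q=(y,\lambda,t)$ in $P:=K\times[0,1]\times\mathbb R$, write
$$T(q)=\lambda F(y)+te.$$
In particular, $F(x)=T(x,1,0)$ and $\{te\}=T(x,0,t)$.

\begin{lemma}\label{top}
Let $F$ be $C$-continuous on $K$ with nonempty $C$-compact values. Then:
\begin{itemize}
\item[(i)] $\{(q,r):T(q)\ll^lT(r)\}$ is open in $P\times P$;
\item[(ii)] $\{(q,r):T(q)\le^lT(r)\}$ is closed in $P\times P$;
\item[(iii)] there is $M>0$ with $\{-Me\}\ll^lF(x)\ll^l\{Me\}$ for all $x\in K$.
\end{itemize}
\end{lemma}

\begin{proof}
We first check that $T$ inherits $C$-continuity, that is, for open $V\subseteq Y$ the conditions
$$\text{(a)}\ \ T(q)\subseteq V+C,\qquad\qquad \text{(b)}\ \ T(q)\cap(V-C)\ne\emptyset$$
are open in $q=(y,\lambda,t)$. Under (a), each $a\in F(y)$ has an open neighborhood $U_a$ with $\lambda'U_a+t'e\subseteq V+C$ for $(\lambda',t')$ near $(\lambda,t)$. Finitely many sets $U_a+C$ cover $F(y)$, and hence cover $F(y')$ for $y'$ near $y$. So (a) persists near $q$. Under (b), some $a\in F(y)$ has an open neighborhood $U$ with $\lambda'U+t'e\subseteq V-C$ for $(\lambda',t')$ near $(\lambda,t)$. Since $F(y')$ meets $U-C$ for $y'$ near $y$, (b) persists too.

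(i) Let $T(q)\ll^lT(r)$. The sets $v+\intC$ with $v\in T(q)+\intC$ cover the $C$-compact set $T(r)$. Hence there are $v_1,\dots,v_n$ with
$$T(r)\subseteq\bigcup_i(v_i+\intC),\qquad T(q)\cap(v_i-\intC)\ne\emptyset\quad(i=1,\dots,n).$$
These conditions are open in $(q,r)$, and they imply $T(q)\ll^lT(r)$.

(ii) Let $b\in T(r)\setminus(T(q)+C)$. Then $T(q)\subseteq Y\setminus(b-C)$. This is a condition of type (a), so $T(q)-\varepsilon e$ also satisfies it for some $\varepsilon>0$. With $v=b+\varepsilon e$, we get
$$T(q)\subseteq Y\setminus(v-C),\qquad T(r)\cap(v-\intC)\ne\emptyset.$$
These conditions are open in $(q,r)$, and they exclude $T(q)\le^lT(r)$.

(iii) The sets $\{x\in K:\{-ne\}\ll^lF(x)\ll^l\{ne\}\}$ increase with $n$ and are open by (i). They cover $K$, as each $F(x)$ is $C$-compact and nonempty. So one of them equals $K$.
\end{proof}

\section{Contractibility of the $l$-minimal and weak $l$-minimal solution sets}

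In this section we prove the main theorem. Convexlikeness enters only through the following observation.

\begin{lemma}\label{two}
Let $F$ be strictly quasi $l$-$C$-convexlike on $K$, and let $B\subseteq Y$ be nonempty. If $F(x_1)\le^lB$ and $F(x_2)\le^lB$ with $x_1\ne x_2$, then $F(x_3)\ll^lB$ for some $x_3\in K$.
\end{lemma}

\begin{proof}
With $x_3$ and $\theta$ as in \eqref{eq:cvx}, every $b\in B$ satisfies
\[b=\theta b+(1-\theta)b\in\theta F(x_1)+(1-\theta)F(x_2)+C\subseteq F(x_3)+\intC.\qedhere\]
\end{proof}

\begin{theorem}\label{main}
Let $K$ be nonempty and compact, and let $F$ be $C$-continuous and strictly quasi $l$-$C$-convexlike on $K$ with nonempty $C$-compact values. Then $W_l(F,K)=E_l(F,K)$, and this set is nonempty and contractible.
\end{theorem}

\begin{proof}
We omit the index $l$ and write $E$ and $W$ for the two solution sets. Let $\Gamma$ be the set of all $(y,\lambda,t,x)\in P\times K$ such that
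\begin{gather}
F(x)\le\lambda F(y)+te,\label{A}\\
\text{no $z\in K$ satisfies }F(z)\ll\lambda F(y)+te.\label{B}
\end{gather}

\emph{Step 1: $\Gamma$ is compact.} It is closed by Lemma \ref{top} (i) and (ii). By Lemma \ref{top} (iii),
$$\{(t-M)e\}\le\lambda F(y)+te\le\{(t+M)e\}.$$
So for $t\ge2M$, \eqref{A} holds for every $x$ and \eqref{B} fails. For $t\le-2M$, \eqref{A} fails, since it would give $\{-Me\}\ll F(x)\le\{-Me\}$ and thus $0\in\intC$. Hence $|t|\le 2M$ on $\Gamma$.

\emph{Step 2: each $(y,\lambda)\in K\times[0,1]$ extends to exactly one point of $\Gamma$.} The pairs $(t,x)$ with $t\le2M$ that satisfy \eqref{A} form a nonempty compact set. Choose one with the least $t$. Then \eqref{B} holds, for otherwise Lemma \ref{top} (i) would allow us to decrease $t$. For a smaller $t$, \eqref{A} has no solution, and for a larger $t$, \eqref{B} fails with $z=x$. For the chosen $t$, Lemma \ref{two} and \eqref{B} show that $x$ is the only solution of \eqref{A}.

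The projection $\Gamma\to K\times[0,1]$ is therefore a continuous bijection of compact metric spaces, and so a homeomorphism. Thus $H(y,\lambda):=x$ defines a continuous mapping $H:K\times[0,1]\to K$.

\emph{Step 3: $H$ is the required contraction.} Let $x=H(y,\lambda)$. If $F(z)\le F(x)$, then $z$ also solves \eqref{A}, so $z=x$. The relation $F(z)\ll F(x)$ is excluded by \eqref{A} and \eqref{B}. Hence $H$ takes its values in $E\cap W$.

Now let $y\in E\cup W$, and suppose that $F(z)\ll F(y)$ for some $z\in K$. Either kind of minimality gives $F(y)\le F(z)$, so $F(y)\ll F(y)$. The point $(y,1,t,x)\in\Gamma$ from Step 2 then satisfies
$$F(x)\le F(y)+te\ll F(y)+te,$$
contrary to \eqref{B}. So there is no such $z$. This says that $(y,1,0,y)\in\Gamma$, that is, $H(y,1)=y$.

It follows that $E=W\ne\emptyset$ and that $H(\cdot,1)$ is the identity on this set. Finally, $H(y,0)$ does not depend on $y$, because $0F(y)=\{0\}$.
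\end{proof}

\begin{remark}\label{credit}
Theorem \ref{main} is \cite[Theorem 3.1]{CH} without the assumption that $K$ is starshaped. Sliding a reference point along a fixed direction is a standard device of vector optimization \cite{PS}, and the least $t$ in Step 2 is a value of the function of \cite{HRM}, although no result about that function is used. The plan of selecting a unique best point and obtaining its continuity from compactness is that of \cite{CH}. The computation in Lemma \ref{two} occurs, with $B$ a value of $F$, in the proof of \cite[Lemma 2.3]{CH}.

There are two changes. First, Lemma \ref{two} is applied to the sliding set itself, so that nothing has to be transferred to a scalar function. Second, the reference set $F(\lambda y+(1-\lambda)x_0)$ of \cite{CH}, where $x_0$ is a star center of $K$, is replaced by $\lambda F(y)$.
\end{remark}

\section{Contractibility of the $u$-minimal and weak $u$-minimal solution sets}

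In this section we obtain \cite[Theorem 4.1]{CH}, again without starshapedness.

\begin{theorem}\label{upper}
Let $K$ be nonempty and compact, and let $F$ be $-C$-continuous and strictly quasi $u$-$C$-convexlike on $K$ with nonempty, $-C$-convex and $-C$-compact values. Then $W_u(F,K)=E_u(F,K)$, and this set is nonempty and contractible.
\end{theorem}

\begin{proof}
The relations $A\le^uB$ and $A\ll^uB$ are the relations $B\le^lA$ and $B\ll^lA$ for the cone $-C$. Applying Lemma \ref{top} to $-C$ and $-e$, we see that its three assertions hold with $u$ in place of $l$.

Each set $B=\lambda F(y)+te$ is $-C$-convex. So if $F(x_1)$ and $F(x_2)$ lie in $B-C$ and $x_1\ne x_2$, then \eqref{eq:cvx} gives
$$F(x_3)\subseteq\theta F(x_1)+(1-\theta)F(x_2)-\intC\subseteq B-C-\intC=B-\intC.$$
Thus Lemma \ref{two} holds for these sets $B$ with $u$ in place of $l$. The proof of Theorem \ref{main} uses only these facts and the rules listed in Section 2, so it applies word for word.
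\end{proof}

\section{Contractibility of the $p$-minimal and weak $p$-minimal solution sets}

In this section we treat \cite[Theorem 5.2]{CH}. It is stated there as a consequence of a theorem on arcwise connectedness, and no contraction is given. Since arcwise connectedness alone does not imply contractibility, we supply one.

Put $A_C=\bigcap_{a\in A}(a+C)$. Write $A\le^pB$ if $A=B$ or $A_C\cap B\ne\emptyset$, and $A\ll^pB$ if $(A_C+\intC)\cap B\ne\emptyset$. Definition \ref{sol} now applies with $s=p$. The mapping $F$ is \emph{strictly $p$-$C$-convexlike} on $K$ if, for all distinct $x_1,x_2\in K$ and every $\theta\in(0,1)$, some $x_3\in K$ satisfies \eqref{eq:cvx} with $s=p$.

Give $B_e^*=\{f\in Y^*:f\ge0\text{ on }C,\ f(e)=1\}$ the weak* topology. This set is nonempty and convex, and its elements are positive on $\intC$. It is norm bounded because $e\in\intC$, and so it is compact by the Banach--Alaoglu theorem.

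\begin{theorem}\label{pcase}
Let $K$ be nonempty and compact, and let $F$ be $-C$-l.s.c. and strictly $p$-$C$-convexlike on $K$ with nonempty, $-C$-convex and $-C$-compact values. Then $W_p(F,K)=E_p(F,K)$, and this set is nonempty and contractible.
\end{theorem}

\begin{proof}
\emph{Step 1: a continuous mapping $Q:B_e^*\to K$.} The set $D=\bigcup_{x\in K}F(x)_C$ is nonempty, since $F(x)\subseteq ne-C$ for large $n$. For $x_1\ne x_2$ and $\theta\in(0,1)$, convexlikeness gives $b_i\in F(x_i)$ with
\begin{equation}\label{P}
\theta b_1+(1-\theta)b_2\in D+\intC.
\end{equation}
Each $F(x)_C$ is convex, $F(x_i)_C\subseteq b_i+C$, and $D+C=D$. Hence $D$ is convex.

Let $\sigma(f,x)=\sup f(F(x))$, which is finite. If $a\in F(x)$ and $\varepsilon>0$, then $F(x')$ meets $a-\varepsilon e+\intC$ for $x'$ near $x$, so $\sigma(f',x')\ge f'(a)-\varepsilon$ for all $f'\in B_e^*$. Thus $\sigma$ is lower semicontinuous on $B_e^*\times K$, and
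$$G=\{(f,x)\in B_e^*\times K:\sigma(f,x)\le f(d)\text{ for all }d\in D\}$$
is compact. For each $f$, a minimizer $x$ of $\sigma(f,\cdot)$ satisfies $(f,x)\in G$. Applying $f$ to \eqref{P} shows that no second point does. So $G$ is the graph of a continuous mapping $Q:B_e^*\to K$. Each fiber $Q^{-1}(x)$ is convex, because $\sigma(\cdot,x)$ is convex.

\emph{Step 2: both solution sets equal $S:=Q(B_e^*)$.} For every $f\in B_e^*$, $F(z)\le^pF(x)$ implies $\sigma(f,z)\le\sigma(f,x)$, and $F(z)\ll^pF(x)$ implies $\sigma(f,z)<\sigma(f,x)$. As $Q(f)$ is the unique minimizer of $\sigma(f,\cdot)$, it lies in both solution sets.

Conversely, let $x$ lie in either solution set. The same two implications show that no $z$ satisfies $F(z)\ll^pF(x)$. So the convex set $F(x)-C$ misses the open convex set $D+\intC$. Separating them gives $f\ne0$ with $\sup f(F(x)-C)\le\inf f(D+\intC)$. Then $f\ge0$ on $C$ and $f(e)>0$. After normalization, $f\in B_e^*$ and $x=Q(f)$.

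\emph{Step 3: $S$ is contractible.} Choose $f_1,f_2,\ldots\in B_e^*$ such that the points $Q(f_j)$ are dense in the compact metric space $S$. For $x\in S$ and $0<t\le1$, put
$$w_j(x,t)=2^{-j}\max\{t-\|x-Q(f_j)\|,0\},\qquad g(x,t)=\frac{\sum_jw_j(x,t)f_j}{\sum_jw_j(x,t)}.$$
Both series converge uniformly and the denominator is positive, so $g$ is a continuous mapping into $B_e^*$. Define
$$h(x,t)=Q\big((1-t)g(x,t)+tf_1\big)\quad(0<t\le1),\qquad h(x,0)=x.$$
Since $h(\cdot,1)$ is constant, it remains to prove continuity at each point $(x,0)$.

Let $N$ be an open neighborhood of $x$ in $S$, and let $Z=Q^{-1}(x)$. As $Z$ is compact, there is a weak* closed convex neighborhood $U$ of $0$ in $Y^*$ with $B_e^*\cap(Z+U+U)\subseteq Q^{-1}(N)$; here neighborhoods and interiors refer to the weak* topology. The compact set $Q(B_e^*\setminus(Z+\operatorname{int}U))$ misses a ball of some radius $\delta>0$ about $x$. So if $t>0$ and $\|x'-x\|+t<\delta$, every $f_j$ with $w_j(x',t)>0$ lies in the closed convex set $Z+U$, and hence so does $g(x',t)$. For small $t$ we also have $t(B_e^*-B_e^*)\subseteq U$, and then $h(x',t)\in N$. Clearly $h(x',0)\in N$ for $x'\in N$. Thus $H(x,\lambda)=h(x,1-\lambda)$ contracts $S$.
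\end{proof}

\begin{remark}
Steps 1 and 2 reprove the linear scalarization results of Han \cite{Han20} and of Han and Zhang that are quoted in \cite[Lemmas 5.1--5.4]{CH}. The averaging in Step 3 is modeled on the proof of Dugundji's extension theorem \cite{Dug}.
\end{remark}

\section{An application to vector optimization}

In this section we specialize Theorem \ref{main} to a mapping $f:K\to Y$. Its efficient and weakly efficient solution sets are
\begin{align*}
E(f,K)&=\{x\in K:f(x)-f(z)\notin C\setminus\{0\}\text{ for all }z\in K\},\\
W(f,K)&=\{x\in K:f(x)-f(z)\notin\intC\text{ for all }z\in K\}.
\end{align*}
Put $F(x)=\{f(x)\}$. One calls $f$ \emph{$C$-continuous} if $F$ is $C$-u.s.c., and \emph{strictly quasi $C$-convexlike} if $F$ is strictly quasi $l$-$C$-convexlike.

\begin{theorem}\label{vec}
Let $K$ be nonempty and compact, and let $f$ be $C$-continuous, $-C$-continuous and strictly quasi $C$-convexlike on $K$. Then $W(f,K)=E(f,K)$, and this set is nonempty and contractible.
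\end{theorem}

\begin{proof}
The $-C$-continuity of $f$ says that $F$ is $C$-l.s.c., so Theorem \ref{main} applies to $F$. Since $C$ is pointed and $0\notin\intC$, we have $E_l(F,K)=E(f,K)$ and $W_l(F,K)=W(f,K)$.
\end{proof}

\begin{remark}
Theorem \ref{vec} contains \cite[Theorem 6.1]{CH}, and it also covers feasible sets that are not themselves contractible. Let $K$ be the unit circle in $\mathbb R^2$, $C=\mathbb R^2_+$ and $f(x)=x$. The midpoint of two distinct points of $K$ lies in the open unit disc. Moving from it in the direction $(-1,-1)$, we reach a point $x_3\in K$ that satisfies \eqref{eq:cvx} with $\theta=1/2$. So the theorem applies. The solution set is the arc $K\cap(-C)$.
\end{remark}

\end{document}
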